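# A Short Proof of Weak Convergence of a Three-Step Iteration with Nondegenerate Weights for Modified Generalized α-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Akutsah, Mebawondu, Pillay, Narain and Igiri. It concerns two modified generalized α-nonexpansive mappings with a common fixed point in a uniformly convex Banach space with the Opial property. The proof uses one descent inequality and one midpoint argument, and it covers the whole class of mappings without any continuity assumption. The weights of the iteration must stay away from certain endpoints of $[0,1]$. The original statement omits such a restriction, although its proof uses a stronger one. Examples on the real line show that none of our bounds on the weights can be omitted.

2020 *Mathematics Subject Classification.* 47H09, 47J25.

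*Key words and phrases.* Modified generalized α-nonexpansive mapping, Common fixed point, Demiclosedness, Opial property.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Banach space $X$. For $T:C\to C$, write $F(T)=\{x\in C:Tx=x\}$. The classical way to approximate a fixed point of a nonexpansive mapping is the Krasnosel'skii–Mann process

$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nTx_n. \tag{1.1}$$

Its analysis in uniformly convex spaces was developed by Opial [9] and Groetsch [5], among others.

Suzuki [13] required $\|Tx-Ty\|\le\|x-y\|$ only for pairs with $\frac12\|x-Tx\|\le\|x-y\|$. García-Falset, Llorens-Fuster and Suzuki [4] replaced the threshold $\frac12$ by $\lambda\in(0,1)$, which gives condition $(C_\lambda)$. Pant and Shukla [10] kept the threshold $\frac12$ and generalized the inequality.

In 2023, Akutsah et al. [1] combined the two extensions in the class of modified generalized α-nonexpansive mappings (Definition 3.1). For two such mappings $T,S$ and $x_0\in C$, they considered the process

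$$\begin{cases} z_n=(1-\gamma_n)x_n+\gamma_nTx_n,\\ y_n=\alpha_nz_n+(1-\alpha_n)Sz_n,\\ x_{n+1}=\beta_nSz_n+(1-\beta_n)Ty_n,\qquad n\ge0.\end{cases} \tag{1.2}$$

Their main result, [1, Theorem 4.3], asserts that $\{x_n\}$ converges weakly to a common fixed point when one exists and $X$ is uniformly convex with the Opial property.

**Remark 1.1.** The printed statement allows arbitrary weights in $(0,1)$, and in that form it is false (Example 5.1). Its proof tacitly keeps all three sequences away from $0$ and $1$: it applies [1, Lemma 2.2] with the weights $\gamma_n$ and $\alpha_n$, and it cancels $\beta_n$ and $1-\beta_n$ in the limits leading to [1, (4.8), (4.10)]. We use the weaker assumption

$$\liminf_{n\to\infty}\gamma_n(1-\gamma_n)>0,\qquad \liminf_{n\to\infty}\alpha_n(1-\alpha_n)(1-\beta_n)>0. \tag{1.3}$$

**Remark 1.2.** The established approach to mappings of this type [10, 13] compares $x$, $Tx$ and $T^2x$, proves a dichotomy, and deduces the global estimate

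$$\|x-Ty\|\le\mu\|x-Tx\|+\|x-y\|\qquad(x,y\in C). \tag{1.4}$$

This is condition (E) of [4], and it yields demiclosedness of $I-T$ at zero. For multistep processes, the residuals are then usually handled by a chain of upper and lower limits together with Schu's lemma [11]; see [1] and, for a recent nonexpansive instance, [8]. In [1], estimate (1.4) is stated as Lemma 3.6 with the proof omitted, and demiclosedness is invoked without proof. Both can fail in the full class when there is no fixed point (Example 5.2).

The purpose of this paper is to prove [1, Theorem 4.3], under (1.3), without the dichotomy, the global estimate (1.4) or Schu's lemma. Two observations make this possible.

First, along an approximate fixed point sequence, the premise in the definition of the class eventually holds at every point that is not a norm cluster point. At a norm cluster point, it suffices to look at the midpoint between it and a fixed point.

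Second, there is no need to estimate $\|x_n-Sx_n\|$. One descent inequality controls $T$ along $\{x_n\}$ and $S$ along $\{z_n\}$, and these sequences have the same weak subsequential limits.

Several ingredients are classical. The descent estimate is of the kind used by Groetsch [5]. The final step is Opial's [9], in the form also found in [14, Lemma 3.2]. Use of the premise along approximate fixed point sequences appears in [2, 7]. The closest result is [7, Theorem 4.7], which treats *continuous* $(C_\lambda)$ mappings. The midpoint computation is the one that proves convexity of fixed point sets [3]. Here it replaces continuity and is applied with an endpoint not yet known to be fixed, a use that we have not found in the literature.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a Banach space, $\rightharpoonup$ denotes weak convergence, and $d(x,A)=\inf_{a\in A}\|x-a\|$. For $0\le\varepsilon\le2$, put

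$$\delta(\varepsilon)=\inf\Big\{1-\Big\|\frac{a+b}2\Big\|:\ \|a\|\le1,\ \|b\|\le1,\ \|a-b\|\ge\varepsilon\Big\}.$$

This function is nonnegative and nondecreasing.

**Definition 2.1.**

(i) $X$ is *uniformly convex* if $\delta(\varepsilon)>0$ for $0<\varepsilon\le2$.

(ii) $X$ has the *Opial property* if $u_n\rightharpoonup u$ and $v\ne u$ imply $\liminf_n\|u_n-u\|<\liminf_n\|u_n-v\|$.

By (i), a uniformly convex space is strictly convex: if $\|a\|,\|b\|\le\|(a+b)/2\|$, then $a=b$.

The convergence proof uses just one outside fact. Every bounded sequence in a closed convex subset $C$ of a uniformly convex Banach space has a subsequence converging weakly to a point of $C$. This is the usual consequence of reflexivity and Mazur's theorem; see [6].

**Lemma 2.2.** *Let $X$ be uniformly convex and $R>0$. The function $g(s)=s\,\delta(s/R)$ is nondecreasing on $[0,2R]$ and positive for $s>0$. If $\|b\|\le\|a\|\le R$ and $t\in[0,1]$, then*

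$$\|ta+(1-t)b\|\le\|a\|-t(1-t)\,g(\|a-b\|).$$

*Proof.* The properties of $g$ follow from those of $\delta$. We may assume $a\ne0$. Put $s=\|a-b\|\le2\|a\|$. The definition of $\delta$, applied to $a/\|a\|$ and $b/\|a\|$, gives

$$\Big\|\frac{a+b}2\Big\|\le\|a\|\big(1-\delta(s/R)\big)\le\|a\|-\tfrac12g(s).$$

Now take norms in the convex combination

$$ta+(1-t)b=t^2a+2t(1-t)\frac{a+b}2+(1-t)^2b.\qquad\square$$

## 3. Modified Generalized α-Nonexpansive Mappings

**Definition 3.1** ([1]). A mapping $T:C\to C$ is *modified generalized α-nonexpansive* if, for some constants $\alpha,\beta\in[0,1)$, every pair $x,y\in C$ with $(1-\beta)\|x-Tx\|\le\|x-y\|$ satisfies

$$\|Tx-Ty\|\le\alpha\|Tx-y\|+\alpha\|Ty-x\|+(1-2\alpha)\|x-y\|.$$

These constants are unrelated to the weights in (1.2), and they may differ for $T$ and $S$.

If $e=\|x-Tx\|\le\|x-y\|$, the definition and the triangle inequality give

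$$\|x-Ty\|\le e+\alpha(e+\|x-y\|)+\alpha\|x-Ty\|+(1-2\alpha)\|x-y\|.$$

Rearranging, we obtain

$$\|x-Tx\|\le\|x-y\|\quad\Longrightarrow\quad\|x-Ty\|\le\|x-y\|+\frac{1+\alpha}{1-\alpha}\|x-Tx\|. \tag{3.1}$$

Taking $x=p\in F(T)$ shows that, for all $y\in C$,

$$\|Ty-p\|\le\|y-p\|,\qquad\text{and hence}\qquad\|y-Ty\|\le2\,d(y,F(T)). \tag{3.2}$$

**Lemma 3.2.** *Let $C$ be a convex subset of a strictly convex Banach space with the Opial property. Let $T:C\to C$ be modified generalized α-nonexpansive with $F(T)\ne\emptyset$. If $u_n\in C$, $u_n\rightharpoonup u\in C$ and $\|u_n-Tu_n\|\to0$, then $Tu=u$.*

*Proof.* Put $r(y)=\liminf_n\|u_n-y\|$ for $y\in C$. If $r(y)>0$, then (3.1) applies to $(u_n,y)$ for all large $n$. Thus

$$r(y)>0\quad\Longrightarrow\quad r(Ty)\le r(y). \tag{3.3}$$

If $r(u)>0$, this and the Opial property give $Tu=u$.

If $r(u)=0$, pass to a subsequence converging to $u$ in norm. For this subsequence, (3.3) reads

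$$\|u-Ty\|\le\|u-y\|\qquad(y\in C,\ y\ne u). \tag{3.4}$$

Suppose that $Tu\ne u$. Then $D=d(u,F(T))>0$ by (3.2). Choose $p\in F(T)$ with $\|u-p\|<2D$, and let $m=(u+p)/2$, so that $m\ne u$. By (3.4) and (3.2), the vectors $u-Tm$ and $Tm-p$ both have norm at most $\|u-p\|/2$, which is the norm of their average. By strict convexity they are equal, so $Tm=m$. But $\|u-m\|<D$, a contradiction. $\square$

## 4. Convergence Results

In this section, $C$ is a nonempty closed convex subset of a uniformly convex Banach space $X$. The mappings $T,S:C\to C$ are modified generalized α-nonexpansive, and $F=F(T)\cap F(S)\ne\emptyset$. The sequences $\{x_n\},\{y_n\},\{z_n\}$ are given by (1.2), with weights in $[0,1]$.

**Lemma 4.1.** *For each $p\in F$, the sequence $\{\|x_n-p\|\}$ is nonincreasing. If (1.3) holds, then $\|x_n-Tx_n\|$, $\|z_n-Sz_n\|$ and $\|z_n-x_n\|$ tend to $0$.*

*Proof.* Fix $p\in F$ and $R>\|x_0-p\|$, and take $g$ from Lemma 2.2. If $\|x_n-p\|\le R$, then (3.2) and Lemma 2.2 give, in turn,

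$$\begin{aligned}
\|z_n-p\|&\le\|x_n-p\|-a_n, &\quad a_n&:=\gamma_n(1-\gamma_n)\,g(\|x_n-Tx_n\|),\\
\|y_n-p\|&\le\|z_n-p\|-b_n, &\quad b_n&:=\alpha_n(1-\alpha_n)\,g(\|z_n-Sz_n\|).
\end{aligned}$$

Using (3.2) again,

$$\begin{aligned}
\|x_{n+1}-p\|&\le\beta_n\|z_n-p\|+(1-\beta_n)\|y_n-p\|\\
&\le\|x_n-p\|-a_n-(1-\beta_n)b_n.
\end{aligned} \tag{4.1}$$

By induction, (4.1) holds for all $n$. Hence $\{\|x_n-p\|\}$ is nonincreasing, and $a_n$ and $(1-\beta_n)b_n$ tend to $0$. Since $g$ is nondecreasing and positive away from $0$, condition (1.3) forces $\|x_n-Tx_n\|\to0$ and $\|z_n-Sz_n\|\to0$. Finally, $\|z_n-x_n\|=\gamma_n\|x_n-Tx_n\|$. $\square$

**Theorem 4.2.** *In the setting of this section, suppose that $X$ has the Opial property and that (1.3) holds. Then $\{x_n\}$ converges weakly to a common fixed point of $T$ and $S$.*

*Proof.* By Lemma 4.1, $\{x_n\}$ is bounded and $\ell(p)=\lim_n\|x_n-p\|$ exists for each $p\in F$.

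Let $x_{n_k}\rightharpoonup u\in C$. Then also $z_{n_k}\rightharpoonup u$. Lemma 3.2, applied to $T$ along $\{x_{n_k}\}$ and to $S$ along $\{z_{n_k}\}$, gives $u\in F$. The Opial property then gives $\ell(u)<\ell(p)$ for all $p\in F\setminus\{u\}$. So $u$ is the unique minimizer of $\ell$ on $F$ and does not depend on the subsequence.

Every subsequence of $\{x_n\}$ therefore has a further subsequence converging weakly to this same point. Hence $x_n\rightharpoonup u$. $\square$

The strong convergence criteria also follow quickly, and they do not need the Opial property. Part (i) below is [1, Theorem 4.4]. Part (ii) gives [1, Theorem 4.5] under (1.3), with condition (I) of Senter and Dotson [12] read as it is used in that proof, namely with the distance to $F$.

**Theorem 4.3.** *In the setting of this section, the following hold.*

(i) *$\{x_n\}$ converges strongly to a point of $F$ if and only if $\liminf_n d(x_n,F)=0$.*

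(ii) *Suppose that (1.3) holds and that $\|x-Tx\|\ge f(d(x,F))$ on $C$, where $f:[0,\infty)\to[0,\infty)$ is nondecreasing and $f(t)>0$ for $t>0$. Then $\{x_n\}$ converges strongly to a point of $F$.*

*Proof.* (i) Necessity is clear. For sufficiency, Lemma 4.1 gives $\|x_m-x_n\|\le2\,d(x_n,F)$ whenever $m\ge n$, so $\{x_n\}$ is Cauchy. Its limit $u\in C$ satisfies $d(u,F)=0$, and (3.2) gives $Tu=Su=u$.

(ii) By Lemma 4.1, $f(d(x_n,F))\to0$. Hence $d(x_n,F)\to0$, and (i) applies. $\square$

## 5. Examples

### 5.1. The bounds on the weights

Condition (1.3) consists of five bounds: $\gamma_n$ and $\alpha_n$ eventually stay away from $0$ and from $1$, and $\beta_n$ eventually stays away from $1$. Theorem 4.2 becomes false if any one of them is omitted.

**Example 5.1.** Let $X=C=\mathbb R$, $x_0=1$ and $\varepsilon_n=2^{-n-4}$. The mappings $I$ and $-I$ satisfy Definition 3.1 with $\alpha=0$, and their only common fixed point is $0$. The process (1.2) becomes

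$$x_{n+1}=\begin{cases}(2\beta_n-1)(1-2\gamma_n)\,x_n,&(T,S)=(-I,I),\\ \big(2\alpha_n(1-\beta_n)-1\big)\,x_n,&(T,S)=(I,-I).\end{cases}$$

Each row below has all weights in $(0,1)$ and violates exactly one of the five bounds.

| $(T,S)$ | $\alpha_n$ | $\beta_n$ | $\gamma_n$ |
|---|---|---|---|
| $(-I,I)$ | $1/2$ | $\varepsilon_n$ | $\varepsilon_n$ |
| $(-I,I)$ | $1/2$ | $\varepsilon_n$ | $1-\varepsilon_n$ |
| $(I,-I)$ | $\varepsilon_n$ | $1/2$ | $1/2$ |
| $(I,-I)$ | $1-\varepsilon_n$ | $\varepsilon_n$ | $1/2$ |
| $(I,-I)$ | $1/2$ | $1-\varepsilon_n$ | $1/2$ |

In every row, $|x_{n+1}|\ge(1-4\varepsilon_n)|x_n|$. Therefore $|x_n|\ge1-4\sum_{k\ge0}\varepsilon_k=\frac12$ for all $n$, and $\{x_n\}$ does not converge to $0$.

### 5.2. The role of the fixed point

Lemma 3.2 needs the assumption $F(T)\ne\emptyset$. The following example is of the same kind as [4, Example 6]; see also [2, Remark 4.3].

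**Example 5.2.** On $C=[-1,1]$, let $T0=1$ and $Tx=|x-\frac12|-\frac12$ for $x\ne0$. We check Definition 3.1 with $\alpha=\beta=0$.

The mapping is nonexpansive on $C\setminus\{0\}$. The residual $|x-Tx|$ equals $2|x|$ for nonzero $x\le\frac12$, and equals $1$ otherwise. So the only pairs $(x,y)$ containing $0$ with $|x-Tx|\le|x-y|$ are $(0,1)$, $(0,-1)$ and $(1,0)$. Each satisfies $|Tx-Ty|\le1=|x-y|$.

Now $u_n=1/n\to0$ and $|u_n-Tu_n|\to0$, but $T$ has no fixed point. Thus $I-T$ is not demiclosed at zero. Taking $x=u_n$ and $y=0$ also shows that (1.4) fails for every $\mu$.
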